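\documentclass[12pt]{article}

\usepackage{times,fullpage,parskip}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}[1]{\lVert #1\rVert_{\mathrm{BL}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RanAPI}{RandomAPI}
\DeclareMathOperator{\VarAPI}{VariationAPI}

\title{A Short Proof of the Intrinsic-Dimension Bound\\ for Private Evolution}
\author{Claude}
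\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private Evolution (PE) produces differentially private synthetic data by repeatedly querying a generative model. McMillan, Talwar, and Zhou showed that its Wasserstein error is governed by the doubling dimension and effective rank of the generator, with no dependence on the ambient dimension. We give a short, elementary proof of their theorem for the same algorithm, parameters, and assumptions. The main step is an induction that merges one light point mass into a nearby one. It bounds the errors from privacy noise and from subsampling at the same time, using only second moments. It replaces Gaussian complexity, symmetrization, and chaining, and it needs no hierarchy of partitions.
\end{abstract}

\section{Introduction}

A differentially private (DP) synthetic dataset can be released once and then analyzed freely in place of the sensitive data. Private Evolution (PE), due to Lin et al.~\cite{LGKNY24}, builds such a dataset with the help of a foundation model. In each round the model proposes variations of the current synthetic points, the sensitive points vote for their nearest proposals, and the next synthetic dataset is drawn from a noisy tally of the votes.

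Gonz\'alez, Fanti, and Ramdas~\cite{GFR25} proved that a version of PE converges in Wasserstein distance at a rate of roughly $n^{-1/d}$ on $n$ points in $\R^d$. This says little for embeddings with hundreds of coordinates. The main theorem of McMillan, Talwar, and Zhou~\cite{MTZ26} replaces $d$ by two parameters of the generator.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
If the generator's domain has doubling dimension at most $k\geq2$, and the data are reachable with effective rank $\lambda$, then PE achieves $(\eps,\delta)$-DP with expected $W_1$-error
\[
  \tilde O\Biggl(\lambda^{1+\frac1{2k}}\biggl(\frac{\sqrt{\log(1.25/\delta)}}{\eps n}\biggr)^{1/k}\Biggr).
\]
\end{theorem}

The hard part is to show that noise and subsampling do little damage in each round. For this, \cite{MTZ26} pass to the Gaussian complexity of the class of Lipschitz functions, bound the metric entropy of that class, evaluate Dudley's entropy integral, and transfer the result to subsampling by symmetrization and a Rademacher--Gaussian comparison. The most elementary alternative we know is to chain over a hierarchy of partitions of the domain, as in \cite{Dud69,BL14,He26}. There one builds the hierarchy, sums over the cells of each level, bounds a remainder below the last level, and chooses the depth to balance the two.

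We observe that it suffices to remove one point. Both errors are random signed measures on the finite set of variations, and their coefficients have nonpositive correlations. By pigeonhole, some coefficient has small variance and sits close to another point. Moving it there is cheap, and leaves an instance of the same problem with one point fewer.

Our contributions are as follows.
\begin{itemize}
\item We bound both errors by this single induction (Lemma~\ref{lem:merge}). It has no remainder term, no depth to choose, and no separate case for $k=2$.
\item We prove the contraction step by taking the expectation of one pointwise inequality (Lemma~\ref{lem:contract}). This replaces Markov's inequality, a union bound, and a passage from squared distances to distances.
\item We deduce the full theorem from these two lemmas, with explicit constants and a slightly smaller logarithmic factor. The only outside results used are Kantorovich duality and the privacy of the Gaussian mechanism under composition, both of which \cite{MTZ26} also use.
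\end{itemize}

\section{Preliminaries}

Appendix~\ref{apx:dp} states the privacy result we need. Appendix~\ref{apx:related} discusses earlier work and the ideas we borrow from it.

The domain $\Omega\subseteq\R^d$ has diameter $1$ in the metric $\rho(x,y)=\|x-y\|_2$, and $\rho(x,A)=\min_{a\in A}\rho(x,a)$. Datasets may contain repeated points. We write $\mu_A$ for the empirical distribution of $A$ and $\one_v$ for the unit mass at $v$. The bounded-Lipschitz norm of a signed measure $\nu$ is
\[
  \bl{\nu}\coloneqq\sup\Bigl\{\textstyle\int f\,d\nu \;:\; f\colon\Omega\to[-1,1]\text{ is $1$-Lipschitz}\Bigr\}.
\]
Directly from the definition,
\begin{equation}\label{eq:move}
  \bl{\one_v}=1
  \qquad\text{and}\qquad
  \bl{\one_v-\one_{v'}}\leq\rho(v,v').
\end{equation}
Since the diameter is $1$, Kantorovich duality~\cite{Vil09} gives $W_1(\mu,\mu')=\bl{\mu-\mu'}$ for finitely supported probability measures $\mu,\mu'$ on $\Omega$.

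\subsection{Private Evolution Framework}

PE uses the generator in two ways. $\RanAPI(m)$ returns $m$ arbitrary points of $\Omega$, and $\VarAPI(y,s^2)$ returns a random point of $\Omega$, called a variation of $y$ at scale $s^2$. Neither sees the sensitive dataset $D\in\Omega^n$.

Algorithm~\ref{alg:pe} is the version of PE analyzed in \cite{MTZ26}, following \cite{GFR25}. Given a noise level $\sigma>0$ and the parameters $k\geq2$, $\lambda\geq1$, $0<c\leq2$ of the next section, set
\[
  \gamma=\frac{c}{200\lambda},\quad
  m=\lceil1/\sigma\rceil,\quad
  \alpha=\min\{1,\sigma^{1/k}\},\quad
  \ell^\star=\Bigl\lceil\log_2\frac1{\gamma\alpha^2}\Bigr\rceil,\quad
  m_V=m(\ell^\star+2).
\]
Note that $\gamma\leq1/100$, and that $|V|\leq m_V$ in every round.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private Evolution \cite{GFR25,MTZ26}}\label{alg:pe}
$S^{(0)}\gets\RanAPI(m)$\;
\For{$t=1,\dots,T$}{
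  $V\gets S^{(t-1)}$, together with one draw from $\VarAPI(y,2^{-\ell})$ for each $y\in S^{(t-1)}$ and each $\ell=0,\dots,\ell^\star$\;
  $H\gets\frac1n\sum_{x\in D}\one_{v(x)}$, where $v(x)\in V$ is nearest to $x$ (ties broken by a fixed rule)\;
  $\tilde H\gets H+\mathcal N(0,\sigma^2I_{|V|})$\;
  $\bar H\gets$ a probability measure on $V$ minimizing $\bl{\tilde H-\bar H}$\;
  $S^{(t)}\gets m$ independent samples from $\bar H$\;
}
\Return $S^{(T)}$\;
\end{algorithm}

\section{Convergence under Low Doubling Dimension \& Reachability}

We first recall the two assumptions of \cite{MTZ26}. One limits the size of the domain at every scale.

\begin{assumption}[Doubling Dimension]\label{asmp:doubling}
For all $r>0$, each closed ball of radius $r$ in $\Omega$ can be covered by at most $2^k$ closed balls of radius $r/2$.
\end{assumption}

The other asks that variations of $y$ have a fair chance of moving toward a data point $x$. We include in it the moment conditions that \cite{MTZ26} place in the definition of the $\VarAPI$.

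\begin{assumption}[Reachability of $x$ from $y\neq x$]\label{asmp:reach}
Let $u=(x-y)/\rho(x,y)$. For each scale $s^2$, a draw $Z\sim\VarAPI(y,s^2)$ has $\E[Z]=y$ and $\tr\Cov[Z]=s^2$, and
\[
  \Var\ip{u,Z}\geq\frac{s^2}{\lambda},
  \qquad
  \Pr\Bigl[\ip{u,Z-y}\geq\sqrt{c\Var\ip{u,Z}}\Bigr]\geq\frac13.
\]
Here $\lambda$ is called the effective rank, and $c$ is an absolute constant.
\end{assumption}

Write $a_+=\max\{a,0\}$. Under Assumption~\ref{asmp:reach}, the step $h=Z-y$ has $\ip{u,h}\geq s\sqrt{c/\lambda}$ with probability at least $1/3$, so
\begin{equation}\label{eq:step}
  \E\|h\|_2^2\leq s^2
  \qquad\text{and}\qquad
  \E\bigl[\ip{u,h}_+\bigr]\geq\frac s3\sqrt{\frac c\lambda}.
\end{equation}

\subsection{Main Theorem}

Parts (a) and (b) below are the theorem of \cite[Section~3.1]{MTZ26}. Both follow from the explicit bound~\eqref{eq:main}.

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\R^d$ have diameter $1$ and satisfy Assumption~\ref{asmp:doubling} with $k\geq2$, and let $D\in\Omega^n$. Suppose that in each round of Algorithm~\ref{alg:pe}, with current synthetic dataset $S$, every $x\in D\setminus S$ satisfies Assumption~\ref{asmp:reach} with some nearest point $y_x\in S$. Then for every $T\geq0$,
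\begin{equation}\label{eq:main}
  \E\,W_1(\mu_{S^{(T)}},\mu_D)\leq e^{-\gamma T}+\frac{49L\,\sigma^{1/k}}{\gamma},
  \qquad\text{where } L\coloneqq(\ell^\star+2)^{1-1/k}\log(e\,m_V).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $T\geq\gamma^{-1}\log(\gamma/\sigma^{1/k})$, the expected error is $\tilde O(\lambda\sigma^{1/k})$.
\item[(b)] If $\eps,\delta\in(0,1)$, $T=\lceil\gamma^{-1}\log(2+n\eps)\rceil$, and $\sigma=2\sqrt{T\log(1.25/\delta)}/(n\eps)$, then the algorithm is $(\eps,\delta)$-DP and its expected error is
\[
  \tilde O\Biggl(\lambda^{1+\frac1{2k}}\biggl(\frac{\sqrt{\log(2+n\eps)\log(1.25/\delta)}}{\eps n}\biggr)^{1/k}\Biggr).
\]
\end{enumerate}
\end{theorem}

Here $\tilde O$ hides only the factor $L=O(\log^2(2\lambda+1/\sigma))$ and a constant depending on $c$. The proof in \cite{MTZ26} gives the same factor with $\log^{3/2}(8m_V)$ in place of $\log(e\,m_V)$.

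\begin{remark}
A distribution on a set of diameter $1$ has total variance at most $1/2$, so the moment conditions of \cite{MTZ26} cannot hold literally at all scales. Our proof takes no advantage of this. It uses only~\eqref{eq:step}, and only for the pairs $(x,y_x)$ at scales $s^2\leq\gamma\rho(x,y_x)^2$. This weaker hypothesis can hold for all pairs at once. For example, take $\Omega=[0,1]$ and $\lambda=c=1$, and let $Z$ be $y\pm s$ with a uniform sign, clipped to $\Omega$.
\end{remark}

\subsection{Proof Outline}

The complete proof is in Appendix~\ref{apx:proof}. Consider one round, which turns $S$ into $S'$. Since $H$ is a probability measure on $V$, the choice of $\bar H$ gives $\bl{\tilde H-\bar H}\leq\bl{\tilde H-H}$. The triangle inequality then yields the decomposition of \cite{GFR25}:
\begin{equation}\label{eq:split}
  \bl{\mu_D-\mu_{S'}}\leq
  \underbrace{\bl{\mu_D-H}}_{A}
  +2\,\underbrace{\bl{\tilde H-H}}_{B}
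  +\underbrace{\bl{\mu_{S'}-\bar H}}_{C}.
\end{equation}

Term $A$ is where progress is made. If $x$ is at distance $r$ from $S$, a variation at scale $s^2$ gains about $s/\sqrt\lambda$ to first order and loses about $s^2/r$ to second order. At the scale $s^2\approx\gamma r^2$ the net gain is at least $\gamma r$.

Terms $B$ and $C$ are norms of random signed measures on at most $m_V$ points, each with total variance at most $w^2=m_V\sigma^2$. When $N$ points remain, at least half of them have a neighbor within distance $O(N^{-1/k})$, and one of those carries a mass of expected size $O(wN^{-1/2})$. Merging it into its neighbor costs $O(wN^{-1/2-1/k})$. These costs sum to $\tilde O(\sigma m_V^{1-1/k})=\tilde O(\sigma^{1/k})$.

\appendix

\section{Differential Privacy Preliminaries}\label{apx:dp}

Two datasets in $\Omega^n$ are neighbors if one is obtained from the other by replacing a single point. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in R]\leq e^\eps\Pr[\mathcal A(D')\in R]+\delta$ for all neighbors $D,D'$ and all events $R$. The $\ell_2$-sensitivity of a vector-valued query is the largest Euclidean distance between its values on neighbors.

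We use the standard guarantee for the Gaussian mechanism \cite[Theorem~A.1]{DR14}, combined with the adaptive composition of Gaussian mechanisms \cite[Corollary~3.3]{DRS22}.

\begin{proposition}\label{prop:gauss}
Let $\eps,\delta\in(0,1)$. Suppose $T$ adaptively chosen queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,\sigma^2)$ noise in every coordinate. If $\sigma\geq\Delta\sqrt{2T\log(1.25/\delta)}/\eps$, then the transcript, and any post-processing of it, is $(\eps,\delta)$-DP.
\end{proposition}

\section{Related Works}\label{apx:related}

\paragraph{Private Evolution.}
PE and the use of variations at geometrically spaced scales are due to \cite{LGKNY24}. Projecting a noisy signed measure in the bounded-Lipschitz norm comes from He, Vershynin, and Zhu~\cite{HVZ23}. From \cite{GFR25} we take the decomposition~\eqref{eq:split}, the passage from pointwise contraction to contraction in $W_1$, and the resulting recurrence. The theorem, its assumptions, and the choice of scale in Lemma~\ref{lem:contract} belong to \cite{MTZ26}, and that lemma streamlines their contraction argument. Their paper also analyzes a different algorithm for clustered data, which we do not treat.

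\paragraph{Wasserstein Error of Random Measures.}
The rate in Lemma~\ref{lem:merge} is known in both cases where we apply it. For empirical measures it follows from the nested-partition method of Dudley~\cite{Dud69}; see \cite{BL14,WB19}. For independent noise it is proved through entropy integrals in \cite{HVZ23,GFR25,MTZ26}, the last of which uses the entropy bound of \cite{GKK16}. The closest work is by He~\cite[Proposition~3.2 and Corollary~3.3]{He26}, who treats Laplace noise on a low-dimensional subset of the cube by chaining over dyadic cells. Those partition proofs also need only second moments, and they also move mass along a tree. Our merges form a tree too, but the induction never has to describe it.

\paragraph{Greedy Merging.}
Finding a close pair by pigeonhole, removing it, and repeating is a classical way to bound the length of matchings and spanning trees in the cube; see \cite{Avi81,Ste97}. Merging light items first is the idea of Huffman coding~\cite{Huf52}. Lemma~\ref{lem:merge} combines the two, with variance as the weight. We are not aware of an earlier use of this combination to bound Wasserstein error.

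\section{Proof of Theorem~\ref{thm:main}}\label{apx:proof}

Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:main}.

\subsection{Contraction in Expectation}

\begin{lemma}\label{lem:contract}
Condition on the current synthetic dataset $S$, and let $V$ be generated from it. Then every $x\in D$ satisfies
\[
  \E\,\rho(x,V)\leq(1-\gamma)\rho(x,S)+\alpha.
\]
\end{lemma}

\begin{proof}
Let $r=\rho(x,S)$. Since $S\subseteq V$, we always have $\rho(x,V)\leq r$, so we may assume $r>\alpha$. Then $2^{-\ell^\star}\leq\gamma r^2\leq1$, and one of the scales used by the algorithm satisfies $\gamma r^2/2\leq s^2\leq\gamma r^2$. Let $y_x+h\in V$ be the variation of $y_x$ at this scale, and write $x-y_x=ru$. By the AM--GM inequality,
\[
  \rho(x,V)\leq\|ru-h\|_2\leq\frac{r^2+\|ru-h\|_2^2}{2r}=r-\ip{u,h}+\frac{\|h\|_2^2}{2r}.
\]
Using this when $\ip{u,h}>0$, and $\rho(x,V)\leq r$ otherwise, we get
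\[
  \rho(x,V)\leq r-\ip{u,h}_++\frac{\|h\|_2^2}{2r}.
\]
Now take expectations and apply~\eqref{eq:step}. Since $s\sqrt{c/\lambda}=\sqrt{200\gamma s^2}\geq10\gamma r$,
\[
  \E\,\rho(x,V)\leq r-\frac{10}{3}\gamma r+\frac12\gamma r\leq(1-\gamma)r.\qedhere
\]
\end{proof}

\subsection{Histogram \& Subsampling Error via Merging}

\begin{lemma}\label{lem:merge}
Fix $v_1,\dots,v_N\in\Omega$, not necessarily distinct, and $w\geq0$. Let $\xi_1,\dots,\xi_N$ be real random variables with $\sum_i\E[\xi_i^2]\leq w^2$ and $\E[\xi_i\xi_j]\leq0$ for all $i\neq j$. Then
\[
  \E\,\Bigl\lVert\sum_{i=1}^N\xi_i\one_{v_i}\Bigr\rVert_{\mathrm{BL}}
  \leq 8w\sum_{j=1}^N j^{-1/2-1/k}
  \leq 8w\,N^{1/2-1/k}\log(eN).
\]
\end{lemma}

\begin{proof}
The second inequality holds because $j^{-1/2-1/k}\leq N^{1/2-1/k}/j$ for $j\leq N$ and $k\geq2$. We prove the first by induction on $N$. For $N=1$, the left side is $\E|\xi_1|\leq w$.

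For $N\geq2$, let $q=\lfloor\frac1k\log_2(N/2)\rfloor$. As $\Omega$ is a ball of radius $1$, applying Assumption~\ref{asmp:doubling} $q$ times covers it by at most $N/2$ balls of radius $2^{-q}\leq2(2/N)^{1/k}$. Assign each point to one ball containing it. At most $N/2$ points are alone in their ball, so at least $N/2$ are not, and one of the latter has $\E[\xi_i^2]\leq2w^2/N$. Thus there are nonrandom indices $i\neq j$ with
\[
  \E|\xi_i|\leq w(2/N)^{1/2}
  \qquad\text{and}\qquad
  \rho(v_i,v_j)\leq4(2/N)^{1/k}.
\]
Move the mass $\xi_i$ from $v_i$ to $v_j$. By~\eqref{eq:move}, this changes the expected norm by at most
\[
  \E|\xi_i|\cdot\rho(v_i,v_j)\leq4w(2/N)^{1/2+1/k}\leq8wN^{-1/2-1/k}.
\]
The new measure has $N-1$ coefficients, with $\xi_i+\xi_j$ in place of $\xi_i$ and $\xi_j$. They satisfy the hypotheses with the same $w$, because $\E[(\xi_i+\xi_j)^2]\leq\E[\xi_i^2]+\E[\xi_j^2]$ and $\E[(\xi_i+\xi_j)\xi_l]\leq0$ for $l\notin\{i,j\}$. The induction hypothesis supplies the other $N-1$ terms of the sum.
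\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma_t=\E\,W_1(\mu_{S^{(t)}},\mu_D)=\E\bl{\mu_D-\mu_{S^{(t)}}}$. Since $\Gamma_t\leq1\leq L$, the bound~\eqref{eq:main} is trivial if $\sigma>1$. So in proving it we may assume $\sigma\leq1$, which gives $\alpha=\sigma^{1/k}$ and $1/\sigma\leq m\leq2/\sigma$. We bound the three terms of~\eqref{eq:split} for $S=S^{(t-1)}$ and $S'=S^{(t)}$.

\emph{Term $A$.} By~\eqref{eq:move}, $A\leq\frac1n\sum_{x\in D}\rho(x,V)$. The function $\rho(\cdot,S)$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes on $S$, so $\frac1n\sum_{x\in D}\rho(x,S)\leq\bl{\mu_D-\mu_S}$. Averaging Lemma~\ref{lem:contract} over $x\in D$ and over $S$ therefore gives
\[
  \E[A]\leq(1-\gamma)\Gamma_{t-1}+\sigma^{1/k}.
\]

\emph{Terms $B$ and $C$.} Given $V$, the coefficients of $\tilde H-H$ are independent and centered, with total variance at most $m_V\sigma^2$. Given $V$ and $\bar H=\sum_ip_i\one_{v_i}$, the coefficients $\xi_i$ of $\mu_{S'}-\bar H$ are centered multinomial frequencies, so
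\[
  \E[\xi_i\xi_j]=-\frac{p_ip_j}{m}\leq0\quad(i\neq j),
  \qquad
  \sum_i\E[\xi_i^2]=\sum_i\frac{p_i(1-p_i)}m\leq\frac1m\leq m\sigma^2\leq m_V\sigma^2.
\]
Lemma~\ref{lem:merge} thus applies to both measures, with $w=\sigma\sqrt{m_V}$ and $N\leq m_V$. Using $m\leq2/\sigma$,
\[
  \max\{\E[B],\E[C]\}\leq8\sigma m_V^{1-1/k}\log(e\,m_V)=8L\sigma m^{1-1/k}\leq16L\sigma^{1/k}.
\]

Substituting into~\eqref{eq:split} gives $\Gamma_t\leq(1-\gamma)\Gamma_{t-1}+49L\sigma^{1/k}$. Iterating from $\Gamma_0\leq1$ and summing the geometric series proves~\eqref{eq:main}.

\emph{Part (a).} The condition on $T$ says that $e^{-\gamma T}\leq\sigma^{1/k}/\gamma$. Hence $\Gamma_T\leq50L\sigma^{1/k}/\gamma=\tilde O(\lambda\sigma^{1/k})$.

\emph{Part (b).} The algorithm sees $D$ only through $T$ noisy histograms. Replacing one data point moves at most one vote of weight $1/n$, so each histogram has $\ell_2$-sensitivity at most $\sqrt2/n$. Proposition~\ref{prop:gauss} gives $(\eps,\delta)$-DP.

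For the error, $\sigma\geq2\sqrt{\log1.25}/(n\eps)\geq1/(2n\eps)$, so $\gamma/\sigma^{1/k}\leq\gamma\max\{1,2n\eps\}\leq2+n\eps$. Thus $T$ meets the condition of part (a). Since $T=O(\lambda\log(2+n\eps))$, we conclude that
\[
  \Gamma_T=\tilde O(\lambda\sigma^{1/k})
  =\tilde O\Biggl(\lambda^{1+\frac1{2k}}\biggl(\frac{\sqrt{\log(2+n\eps)\log(1.25/\delta)}}{\eps n}\biggr)^{1/k}\Biggr).\qedhere
\]
\end{proof}

\end{document}
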